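# Privacy Against Statistical Inference on Many Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmon and Fawaz showed that convex programming finds the mapping that best hides a private variable from a log-loss adversary, subject to a distortion constraint on correlated data. For $n$ records their programs have exponentially many variables. We show that, for i.i.d. records, a convex program on a single record suffices for maximum information leakage, for average and maximum Rényi leakage of every order $\alpha>1$, and for information privacy. For $\alpha>1$ the program is new. In each case the optimum over all $n$-record mappings is $n$ times the value of the program plus $O(\log n)$, at all but finitely many distortion levels. For $\alpha>1$ we also determine the exact $\sqrt n$ term at every interior distortion level, and attain it with a linear-time mapping. Examples show that both the $\log n$ and the $\sqrt n$ terms occur, and that randomizing each record separately can lose an unbounded factor.

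## I. Introduction

### A. Motivation

A user who shares data with a service usually shares many records, each correlated with something that she wants to hide. She may not even observe the hidden attribute, as with a medical condition that is reflected in her measurements. Calmon and Fawaz [1] modeled this situation as an inference problem. Their main results, Theorems 1 and 2 of [1], compute by convex programming the mappings that minimize the average and the maximum information leakage.

These programs have one variable for each pair of an input and an output, so they grow exponentially with the number of records. For average leakage this is harmless, since independent records can be randomized separately without loss. However, an average says little about an individual output or an individual secret. The stronger guarantees in [1] are maximum information leakage and information privacy, and it is for these that one needs the best possible tradeoff and a practical way to reach it.

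### B. Contributions

We first introduce a single-record convex program, with value $L_\alpha(\Delta)$, for each order $1<\alpha\le\infty$ and distortion level $\Delta$. As $\alpha\downarrow1$, its value tends to the value $L_1(\Delta)$ of the program in [1, Thm. 1]. Our main result, Theorem 2, states that the least leakage of order $\alpha$ on $n$ i.i.d. records, whether average or maximum, is

$$nL_\alpha(\Delta)+\kappa\sqrt n+o(\sqrt n),$$

with an explicit constant $\kappa\ge0$. For all but finitely many $\Delta$, it lies between $nL_\alpha(\Delta)$ and $nL_\alpha(\Delta)+O(\log n)$. We also give bounds for arbitrary priors and find the leakage rate of Markov records.

Next, we prove that the exponentially large problem of [1, Thm. 2] has value $nL_1(\Delta)+O(\log n)$, again with finitely many exceptional $\Delta$. Thus controlling the entropy reduction at every output costs only logarithmically more than controlling its mean.

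Lastly, we show that $L_\infty$ is the optimal rate of information privacy. It can exceed $L_1$ by an arbitrarily large factor, and it can be smaller than the rate of every record-by-record mapping by an arbitrarily large factor.

### C. Related Work

Single-record formulas for mutual information leakage go back to Yamamoto [2] and Sankar, Rajagopalan and Poor [3]. They were extended to general distortion constraints in [4].

The closest result for a stronger metric is due to Issa, Wagner and Kamath [5, Thm. 9]. It implies that when the secret is the data itself, the optimal rate of maximal leakage under expected distortion is the rate-distortion function. They also show that memoryless mappings are suboptimal. This is the first-order term of Theorem 2 in the case $S=Y$, $\alpha=\infty$. Other work on such metrics treats hard distortion constraints [6], one-shot Hamming distortion [7], or local mechanisms for information privacy [8]. To our knowledge, neither the rate for a general hidden secret nor the second-order terms obtained here were known.

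Several of our tools are borrowed. Lemma 2 is an analogue of Csiszár's optimality conditions for the rate-distortion function [9], and we use it as tilted information is used in [10]. The principle that tensorization of dual constraints makes a divergence between convex sets tractable appears in [11]. Truncating a likelihood ratio, as in Lemma 3, is the usual way to smooth a max-divergence. The budget rule in Theorem 3 comes from online knapsack problems [12].

Section II defines the model and the metrics, and Section III states the design problem. Section IV proves the tradeoff results. Section V applies them to information privacy, and Section VI concludes.

## II. General Setup and Threat Model

### A. General setup

A record is a pair $(S,Y)\sim p_{S,Y}$ on finite alphabets, with marginals of full support. Except in Corollary 2, the records $(S_i,Y_i)$, $1\le i\le n$, are i.i.d. Alice observes $Y^n$ and sends $U^n\in\mathcal U^n$ to Bob, where $\mathcal U$ is finite. She wants to hide $S^n$. Bob knows the prior and Alice's mapping. The case $n=1$, with an arbitrary prior, is the model of [1].

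**Definition 1.** A *mapping* is a transition probability $W(u^n|y^n)$, applied so that $S^n\to Y^n\to U^n$. Fix $d:\mathcal Y\times\mathcal U\to[0,1]$ and let $D=\sum_i d(Y_i,U_i)$. The mapping has *distortion* $\Delta$ if $\mathbb E D\le n\Delta$.

Let $\Delta_{\min}=\mathbb E\min_u d(Y,u)$, and let $\Delta_0$ be the least distortion of a single-record mapping with $U$ independent of $S$. No mapping exists below $\Delta_{\min}$, and perfect privacy is possible from $\Delta_0$ on. We call $\Delta$ *interior* if $\Delta_{\min}<\Delta<\Delta_0$.

Logarithms are natural, $h$ is the binary entropy, and $x_+=\max(x,0)$. Implied constants may depend on the prior, $d$, $\alpha$ and $\Delta$.

### B. Threat model

For $1<\alpha\le\infty$ put $\beta=\alpha/(\alpha-1)$, with $\beta=1$ when $\alpha=\infty$. For $v:\mathcal Y\to[0,\infty)$ define

$$N(v)=\big\|\,\mathbb E[v(Y)\mid S]\,\big\|_{L^\alpha(p_S)} .$$

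This functional is monotone, positively homogeneous and subadditive, and $N(1)=1$. Also $N(v)\ge\mathbb E v(Y)$, with equality exactly when $\mathbb E[v(Y)|S]$ is constant.

All definitions apply to $n$ records by replacing $(S,Y,U)$ with $(S^n,Y^n,U^n)$. On independent records, $N(v_1\otimes v_2)=N(v_1)N(v_2)$.

**Definition 2.** For $\alpha>1$, the leakage of an output $u$ with $p_U(u)>0$ is

$$\ell_\alpha(u)=\beta\log\frac{N(W(u|\cdot))}{p_U(u)} .$$

The *average* and *maximum leakage of order $\alpha$* are

$$I_\alpha=\beta\log\mathbb E\,e^{\ell_\alpha(U)/\beta},\qquad I^*_\alpha=\max_u\ell_\alpha(u).$$

For $\alpha=1$ we use the metrics of [1], namely $I_1=I(S;U)$ and $I_1^*=\max_u[H(S)-H(S|U=u)]$.

Here $\ell_\alpha(u)$ is the Rényi divergence of the posterior from the prior, and $I_\alpha$ is Sibson's mutual information [13]. In particular, $I_\infty$ is maximal leakage [5] and $\ell_\infty$ is pointwise maximal leakage [14]. By Jensen's inequality,

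$$\mathbb E\,\ell_\alpha(U)\le I_\alpha\le I_\alpha^* . \tag{1}$$

These metrics belong to the framework of [1]. Suppose that Bob chooses a belief $q$ and pays $\beta\big(1-(q(S)/p_S(S))^{1/\beta}\big)$; see [6], [15] for costs of this kind. By Hölder's inequality, his average and maximum cost gains are $\beta(e^{I_\alpha/\beta}-1)$ and $\beta(e^{I^*_\alpha/\beta}-1)$. As $\alpha\downarrow1$, the cost tends to the log-loss plus a term that does not depend on $q$.

## III. A Single-Record Formulation of the Privacy-Accuracy Tradeoff

### A. The optimization problems

Let $A_{\alpha,n}(\Delta)$ and $M_{\alpha,n}(\Delta)$ be the infima of $I_\alpha$ and $I_\alpha^*$, respectively, over all $n$-record mappings with distortion $\Delta$. Theorems 1 and 2 of [1] compute $A_{1,n}$ and $M_{1,n}$. Write $L_1=A_{1,1}$.

**Definition 3.** For $\alpha>1$, let $\mathcal V$ be the set of nonnegative matrices $V(u|y)$ with $\sum_uN(V(u|\cdot))\le1$. Define

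$$
\begin{aligned}
L_\alpha(\Delta)=\min_{W,\;V\in\mathcal V}\quad&\beta\sum_{y,u}p_Y(y)W(u|y)\log\frac{W(u|y)}{V(u|y)}\\
\text{s.t.}\quad&\sum_{y,u}p_Y(y)W(u|y)d(y,u)\le\Delta ,
\end{aligned}\tag{2}
$$

where $W$ ranges over single-record mappings. We call $(W,V)$ a *pair* if $V\in\mathcal V$ and $V>0$ wherever $W>0$. Its *score* is

$$j(y,u)=\beta\log\frac{W(u|y)}{V(u|y)} .$$

The objective is the mean score. The rows of $V$ need not sum to one. A mapping $W$ with a constant output gives the pair $(W,W)$, whose score is zero. A product of pairs on independent records is a pair, and its score is the sum of the individual scores.

### B. Application examples

We will return to two examples, both with $\mathcal U=\{0,1\}$ and $S$ a uniform bit.

**Example 1 (Noisy attribute).** Alice sees $Y$, which differs from $S$ with probability $\rho\in[0,1/2)$, independently of $S$. The distortion is $d(y,u)=\mathbf 1\{y\ne u\}$, and $\Delta_0=1/2$.

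**Example 2 (Records of unequal value).** Alice sees $Y=(S,T)$. The weight $T$ is independent of $S$, and equals $1/2$ with probability $1/4$ and $1$ otherwise. The distortion is $T\,\mathbf 1\{u\ne S\}$.

## IV. Privacy-Accuracy Tradeoff Results

### A. The single-record program

**Lemma 1.** Program (2) is convex and attains its minimum. For $1\le\alpha\le\infty$, the function $L_\alpha$ is finite, nonnegative, convex and nonincreasing on $[\Delta_{\min},\infty)$. It vanishes exactly on $[\Delta_0,\infty)$, and it is $C^2$ outside a finite set.

*Proof.* Let $\alpha>1$. The set $\mathcal V$ is convex, and it is compact because $N(v)\ge\mathbb Ev(Y)$. The objective is jointly convex and lower semicontinuous, and it is finite at $V\equiv1/|\mathcal U|$. This gives attainment, finiteness and convexity. Monotonicity is clear.

Since $\sum_{y,u}p_Y(y)V(u|y)\le1$, the objective is nonnegative, and it vanishes only when $V=W$. A mapping $W$ lies in $\mathcal V$ exactly when $U$ is independent of $S$. This identifies the zero set. For $\alpha=1$, the same properties follow from the convexity and continuity of mutual information in the mapping.

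For smoothness we use two published results. The real field with exponentiation is o-minimal [16]. In an o-minimal expansion of the real field, every definable function of one variable is $C^2$ outside a finite set [17, Ch. 7]. The graph of $L_\alpha$ is defined by a first-order formula using real constants, arithmetic, order and $\exp$, so these results apply. ∎

Call an interior $\Delta$ *regular* if $L_\alpha$ is $C^2$ near $\Delta$. All but finitely many interior levels are regular. At any interior level, the one-sided slopes

$$\lambda_1=-L_\alpha'(\Delta-),\qquad\lambda_2=-L_\alpha'(\Delta+)$$

satisfy $0<\lambda_2\le\lambda_1<\infty$. The next lemma describes the optimal pairs in terms of these slopes.

**Lemma 2.** Let $\alpha>1$, let $(W,V)$ be optimal at an interior $\Delta$, and let $\lambda\in[\lambda_2,\lambda_1]$. Then $\mathbb E\,d(Y,U)=\Delta$, and there is a function $\phi_\lambda$ on $\mathcal Y$ such that

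$$j(y,u)+\lambda d(y,u)=\phi_\lambda(y)\quad\text{whenever }W(u|y)>0, \tag{3}$$

$$\mathbb E\big[v(Y)e^{(\phi_\lambda(Y)-\lambda d(Y,u))/\beta}\big]\le N(v)\quad\text{for all }u\text{ and all }v\ge0. \tag{4}$$

Moreover, $\mathbb E\phi_\lambda(Y)=L_\alpha(\Delta)+\lambda\Delta$, and

$$\mathbb E\,e^{|j(Y,U)|/\beta}\le1+1/\min_yp_Y(y). \tag{5}$$

*Proof.* The distortion constraint is tight because $L_\alpha$ is strictly decreasing up to $\Delta_0$. Since $-\lambda$ is a subgradient of $L_\alpha$ at $\Delta$, the pair $(W,V)$ minimizes $\mathbb E[j+\lambda d]$ among all pairs.

For $V'\in\mathcal V$ put $z_{V'}(y)=\sum_uV'(u|y)e^{-\lambda d(y,u)/\beta}$. By Gibbs' inequality, the minimum of $\mathbb E[j+\lambda d]$ with $V'$ fixed is $-\beta\,\mathbb E\log z_{V'}(Y)$. When this is finite, it is attained only by the mapping $V'e^{-\lambda d/\beta}/z_{V'}$. Hence (3) holds with $\phi_\lambda=-\beta\log z_V$, and averaging (3) gives the mean of $\phi_\lambda$.

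It also follows that $V$ maximizes $\mathbb E\log z_{V'}(Y)$ over $\mathcal V$. Differentiating along the segment from $V$ to $V'$ gives $\mathbb E[z_{V'}(Y)/z_V(Y)]\le1$. For $v\ne0$, take $V'(u|\cdot)=v/N(v)$ and set the other columns to zero. This gives (4).

Taking $v$ to be the indicator of $y$ in (4) and using (3), we get $e^{j(y,u)/\beta}\le1/p_Y(y)$. Finally, $\mathbb Ee^{-j/\beta}\le\sum_{y,u}p_Y(y)V(u|y)\le1$. Together these prove (5). ∎

The following lemma allows Alice to draw several candidate outputs and choose among them after seeing their scores. It holds for any prior, and so also for a block of dependent records.

**Lemma 3.** Let $\alpha>1$, $t\ge0$ and $0<\eta\le1$. Let $(W_k,V_k)$, $1\le k\le K$, be pairs. Choose distributions $Q_k$ with $Q_k(u)\ge N(V_k(u|\cdot))$, and let $Q$ be their average.

Given $Y$, Alice draws a candidate from each $W_k(\cdot|Y)$, with any coupling. Suppose that she always selects a candidate whose score is at most $t$. She releases it with probability $1-\eta$, and otherwise releases an independent sample from $Q$. Then

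$$I_\alpha^*\le t+\beta\log(K/\eta).$$

If $\alpha=\infty$, then also $p_{U|S}(u|s)\le(Ke^t/\eta)\,p_{U|S}(u|s')$ for all $u,s,s'$.

*Proof.* A score is at most $t$ exactly when $W_k(u|y)\le e^{t/\beta}V_k(u|y)$. So the probability of selecting $u$ given $y$ is at most $e^{t/\beta}\sum_kV_k(u|y)$. By the properties of $N$, the resulting mapping $\widetilde W$ satisfies

$$N(\widetilde W(u|\cdot))\le Ke^{t/\beta}Q(u),\qquad \widetilde W(u|y)\ge\eta Q(u).$$

The second inequality bounds both $p_U(u)$ and $p_{U|S}(u|s')$ from below. Both claims follow, since $N(\widetilde W(u|\cdot))=\max_sp_{U|S}(u|s)$ when $\alpha=\infty$. ∎

We can now relate the program to leakage, without asymptotics.

**Theorem 1.** Let $\alpha>1$, let $\Delta$ be interior, and let $j$ be the score of an optimal pair, so that $\mathbb Ej=L_\alpha(\Delta)$.

1. For every $n$, each $n$-record mapping with distortion $\Delta$ satisfies $\mathbb E\,\ell_\alpha(U^n)\ge nL_\alpha(\Delta)$.
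2. For all $t\ge0$ and $0<\eta\le1$, some single-record mapping has distortion $\Delta+\Pr(j>t)+\eta$ and satisfies $I_\alpha^*\le t+\beta\log(2/\eta)$.

*Proof.* Say that $f\ge0$ is *dominated* if $\mathbb E[v(Y)f(Y)]\le N(v)$ for all $v\ge0$. If $f_1$ and $f_2$ are dominated on independent records, then so is $f_1\otimes f_2$. To see this, put $v_s(y_2)=\mathbb E[v(Y_1,y_2)|S_1=s]$. Applying the two hypotheses in turn gives

$$
\begin{aligned}
\mathbb E[v(Y_1,Y_2)f_1(Y_1)f_2(Y_2)]
&\le\big\|s\mapsto\mathbb E[v_s(Y_2)f_2(Y_2)]\big\|_{L^\alpha(p_{S_1})}\\
&\le\big\|s\mapsto N(v_s)\big\|_{L^\alpha(p_{S_1})}=N(v).
\end{aligned}
$$

Let $\Phi_\lambda=\sum_i\phi_\lambda(Y_i)$. By (4) and induction, $e^{(\Phi_\lambda-\lambda D)/\beta}$ is a dominated function of $y^n$ for each fixed $u^n$. Take $v(y^n)$ to be the probability that the given mapping outputs $u^n$ on input $y^n$. This gives

$$\mathbb E\big[e^{(\Phi_\lambda-\lambda D)/\beta}\,\big|\,U^n=u^n\big]\le e^{\ell_\alpha(u^n)/\beta}. \tag{6}$$

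By Jensen's inequality, $\mathbb E\ell_\alpha(U^n)\ge\mathbb E\Phi_\lambda-\lambda\mathbb ED\ge nL_\alpha(\Delta)$.

For the second part, apply Lemma 3 to the optimal pair and a constant mapping. Select the constant output only when $j>t$. ∎

### B. Average and maximum leakage of order $\alpha>1$

Fix an interior $\Delta$ and an optimal pair. Let $\sigma^2$ be the variance of its score, and let $Z$ be a standard normal variable. Define $\kappa$ as the unique solution of

$$\lambda_1\,\mathbb E(\sigma Z-\kappa)_+=\lambda_2\,\mathbb E(\kappa-\sigma Z)_+ . \tag{7}$$

Thus $\kappa$ is an expectile [18] of $\sigma Z$. It is positive if $\lambda_1>\lambda_2$ and $\sigma>0$, and it is zero otherwise.

**Theorem 2.** Let $1<\alpha\le\infty$. For every interior $\Delta$, both $A_{\alpha,n}(\Delta)$ and $M_{\alpha,n}(\Delta)$ equal

$$nL_\alpha(\Delta)+\kappa\sqrt n+o(\sqrt n). \tag{8}$$

For every regular $\Delta$, and hence for all but finitely many interior $\Delta$,

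$$nL_\alpha(\Delta)\le A_{\alpha,n}(\Delta)\le M_{\alpha,n}(\Delta)\le nL_\alpha(\Delta)+O(\log n). \tag{9}$$

The upper bounds are attained by mappings that use solutions of (2) at three distortion levels, followed by $O(n)$ arithmetic and sampling operations.

*Proof.* Write $L=L_\alpha(\Delta)$. The first two inequalities in (9) follow from Theorem 1 and (1).

Apply the optimal single-record mapping independently to each record, and let $J_0$ and $D_0$ be the total score and distortion. By Lemma 2, $\mathbb ED_0=n\Delta$ and $\Phi_\lambda=J_0+\lambda D_0$ for each $\lambda\in[\lambda_2,\lambda_1]$.

Put $g(x)=\max(x/\lambda_1,x/\lambda_2)$. This function is strictly increasing, Lipschitz and positively homogeneous, and (7) says that $\mathbb Eg(\sigma Z-\kappa)=0$. The variables $(J_0-nL)/\sqrt n$ have bounded second moments, so the central limit theorem gives

$$n^{-1/2}\,\mathbb E\,g(J_0-nL-x\sqrt n)\longrightarrow\mathbb E\,g(\sigma Z-x). \tag{10}$$

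*Step 1: the lower bound in (8).* Suppose that a mapping has $\mathbb ED\le n\Delta$ and $I_\alpha\le t$. Averaging (6) gives $\mathbb Ee^{(\Phi_\lambda-\lambda D-t)/\beta}\le1$, and therefore $\mathbb E(\Phi_\lambda-\lambda D-t)_+\le\beta$. Run this mapping and the product mapping above on the same $Y^n$. Then

$$D_0+g(J_0-t)=\max_{a=1,2}\frac{\Phi_{\lambda_a}-t}{\lambda_a}\le D+\sum_{a=1,2}\frac{(\Phi_{\lambda_a}-\lambda_aD-t)_+}{\lambda_a}.$$

Taking expectations gives $\mathbb Eg(J_0-t)\le2\beta/\lambda_2$. By (10), this fails for large $n$ if $t=nL+x\sqrt n$ with $x<\kappa$.

*Step 2: the mapping.* Choose a threshold $t\ge0$ and a number $\delta>0$ such that $\Delta\pm\delta$ are interior. Let pair $0$ be the optimal pair fixed above. Let pairs $1$ and $2$ be optimal at $\Delta-\delta$ and $\Delta+\delta$, respectively.

Independently for each record $i$, Alice draws an output $U_i^a$ from the mapping of pair $a$, for $a=0,1,2$. Denote its score by $j_i^a$. For $a\in\{1,2\}$ and $0\le k\le n$, candidate $(a,k)$ is

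$$(U_1^a,\dots,U_k^a,U_{k+1}^0,\dots,U_n^0).$$

Let $J_{a,k}$ and $D_{a,k}$ be its total score and distortion, so that $J_{a,0}=J_0$. Alice selects as follows.

- If $J_0>t$, she takes $(2,k)$ for the least $k$ with $J_{2,k}\le t$. If there is no such $k$, she takes a fixed constant output.
- If $J_0\le t$, she takes $(1,k)$ for the least $k$ such that $k=n$ or $J_{1,k+1}>t$.

The selected score is at most $t$. There are $2n+2$ candidates, each drawn from a product pair. Lemma 3 with $\eta=1/n$ therefore gives a mapping with

$$I_\alpha^*\le t+\beta\log\big(2n(n+1)\big). \tag{11}$$

The distributions $Q_k$ can be taken to be products, so the whole mapping needs $O(n)$ operations. It remains to choose $t$ and $\delta$ so that $\mathbb ED\le n\Delta$.

*Step 3: the selected score is close to $t$.* Define the chord slopes

$$\mu_1=\frac{L_\alpha(\Delta-\delta)-L}{\delta},\qquad\mu_2=\frac{L-L_\alpha(\Delta+\delta)}{\delta}.$$

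Then $\mu_1\ge\mu_2>0$, and $\mu_a\to\lambda_a$ as $\delta\to0$. For $m\le n$,

$$\mathbb EJ_{1,m}=nL+m\delta\mu_1,\qquad\mathbb EJ_{2,m}=nL-m\delta\mu_2 .$$

By (5) and Bernstein's inequality, there is a constant $b$, independent of $\delta$ and $m$, such that

$$\Pr\big(|J_{a,m}-\mathbb EJ_{a,m}|\ge b\sqrt{n\log n}\big)\le n^{-2}\qquad(n\ge2).$$

Hence the event $G=\{J_{1,m}>t\ge J_{2,m}\}$ has probability at least $1-2n^{-2}$ whenever

$$m\delta\mu_2\ge|t-nL|+b\sqrt{n\log n}. \tag{12}$$

Let $\xi=2\max_{a,i}|j_i^a|$. By (5), $\mathbb E\xi=O(\log n)$, uniformly in $\delta$. The scores of consecutive candidates differ by at most $\xi$. So on $G$ the selected candidate $(a,k)$ satisfies

$$k\le m,\qquad J_{a,k}\ge t-\xi. \tag{13}$$

Suppose that (12) holds, and that on $G$ the selected distortion is at most a random variable $X$ with $\mathbb EX^2=O(n^2)$. The replacement in Lemma 3 adds at most $n\eta=1$ to the expected distortion. By the Cauchy–Schwarz inequality,

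$$\mathbb ED\le1+\mathbb E[X\mathbf 1_G]+n\Pr(G^c)\le\mathbb EX+O(1). \tag{14}$$

*Step 4: the upper bound in (8).* Fix $x>\kappa$ and put $g_\delta(y)=\max(y/\mu_1,y/\mu_2)$. Fix $\delta$ small enough that $\mathbb Eg_\delta(\sigma Z-x)<0$. Take $t=nL+x\sqrt n$ and $m=\lceil n^{2/3}\rceil$, so that (12) holds for large $n$.

For each $a\in\{1,2\}$, the sequence

$$R_{a,k}=D_{a,k}-D_0+(J_{a,k}-J_0)/\mu_a$$

is a random walk in $k$ whose steps are i.i.d., with mean zero and finite variance. Doob's inequality gives $\mathbb E\max_{a,\,k\le m}|R_{a,k}|=O(\sqrt m)$.

Alice uses $a=2$ when $J_0>t$ and $a=1$ otherwise, so $(J_0-t)/\mu_a=g_\delta(J_0-t)$. By (13), we may take

$$X=D_0+g_\delta(J_0-t)+\xi/\mu_2+\max_{a,\,k\le m}|R_{a,k}|.$$

Now (14), together with (10) applied to $g_\delta$, gives

$$\mathbb ED\le n\Delta+\sqrt n\,\big(\mathbb Eg_\delta(\sigma Z-x)+o(1)\big).$$

This is below $n\Delta$ for large $n$. Since $x>\kappa$ was arbitrary, (11) completes the proof of (8).

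*Step 5: the upper bound in (9).* Here $\lambda_1=\lambda_2=\lambda$. Take

$$m=n,\qquad\delta=\frac{4b}{\lambda}\sqrt{\frac{\log n}{n}},\qquad t=nL+\theta\log n,$$

with a constant $\theta>0$ to be chosen. For large $n$ we have $\mu_2\ge\lambda/2$, and (12) holds.

Put $c_i^a=j_i^a+\lambda d(Y_i,U_i^a)-\phi_\lambda(Y_i)$, where $\phi_\lambda$ belongs to pair $0$. By (3), $c_i^0=0$, so

$$J_{a,k}+\lambda D_{a,k}-\Phi_\lambda=\sum_{i\le k}c_i^a. \tag{15}$$

For $a=1,2$, regularity gives $\mathbb Ec_i^a=L_\alpha(\Delta\mp\delta)-L\mp\lambda\delta=O(\delta^2)$. Moreover, if $V^a$ is the second component of pair $a$, then (4) gives

$$\mathbb Ee^{-c_i^a/\beta}\le\sum_u\mathbb E\big[V^a(u|Y)e^{(\phi_\lambda(Y)-\lambda d(Y,u))/\beta}\big]\le\sum_uN(V^a(u|\cdot))\le1 .$$

Thus $\exp(-\sum_{i>k}c_i^a/\beta)$, as $k$ decreases from $n$ to $0$, is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it reaches $e^{x/\beta}$ with probability at most $e^{-x/\beta}$. Integrating over $x\ge0$ gives $\mathbb E\max_k(-\sum_{i>k}c_i^a)\le\beta$. Consequently the nonnegative variable $C_a=\max_{0\le k\le n}\sum_{i\le k}c_i^a$ satisfies

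$$\mathbb EC_a\le n\,\mathbb Ec_1^a+\beta=O(\log n).$$

By (13) and (15), we may take $X=(\Phi_\lambda-t+\xi+C_1+C_2)/\lambda$. Then (14) gives

$$\mathbb ED\le n\Delta-(\theta/\lambda)\log n+O(\log n).$$

For large $n$ the implied constant does not depend on $\theta$. A sufficiently large $\theta$ therefore gives $\mathbb ED\le n\Delta$, and (11) proves (9). ∎

### C. Maximum information leakage

We turn to the problem of [1, Thm. 2]. Here Alice can keep track of the leakage using only the outputs that she has already released, and adjust the later records accordingly.

**Theorem 3.** For every interior $\Delta$,

$$nL_1(\Delta)=A_{1,n}(\Delta)\le M_{1,n}(\Delta)\le nL_1(\Delta)+O(\sqrt n).$$

If $\Delta$ is regular for $L_1$, the last term improves to $O(\log n)$. The mapping solves the single-record program for $L_1$ at most once per record.

*Proof.* The equality is known [3], [4]. Independence gives $I(S^n;U^n)\ge\sum_iI(S_i;U_i)$ and $S_i\to Y_i\to U_i$. Convexity of $L_1$ then gives the lower bound $nL_1(\Delta)$, which a product mapping attains. Also $I_1\le I_1^*$.

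Write $L=L_1(\Delta)$, and let $F$ be the inverse of $L_1$ on $(\Delta_{\min},\Delta_0)$. Choose an interval $\mathcal I=[L-r,L+r]$, $r>0$, inside the domain of $F$. In the regular case, choose it so that $F$ is $C^2$ there. For $b\in\mathcal I$, let $W_b$ be optimal at distortion $F(b)$, and let $\psi_b(u)=H(S)-H(S|U=u)$ under $W_b$. Then $\mathbb E\psi_b(U)=b$ and $|\psi_b-b|\le\log|\mathcal S|$.

Start from a number $b_0\in[L,L+r/2]$. If $b_{i-1}\in\mathcal I$, Alice releases $U_i\sim W_{b_{i-1}}(\cdot|Y_i)$ and, for $i<n$, sets

$$b_i=b_{i-1}-\frac{\psi_{b_{i-1}}(U_i)-b_{i-1}}{n-i}.$$

Otherwise she releases a constant and keeps $b_i=b_{i-1}$.

For a fixed output $u^n$, all the $b_i$ are determined, so the posterior of $S^n$ is a product. Let $\tau$ be the last step with $b_{\tau-1}\in\mathcal I$. The recursion telescopes to

$$
\begin{aligned}
H(S^n)-H(S^n|U^n=u^n)&=\sum_{i\le\tau}\psi_{b_{i-1}}(u_i)\\
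&=nb_0-(n-\tau+1)b_{\tau-1}+\psi_{b_{\tau-1}}(u_\tau)\\
&\le nb_0+\log|\mathcal S|.
\end{aligned}\tag{16}
$$

The sequence $(b_i)$ is a martingale. For $i<n$,

$$\mathbb E(b_i-b_0)^2\le\sum_{k=1}^i\frac{\log^2|\mathcal S|}{(n-k)^2}\le\frac{2\log^2|\mathcal S|}{n-i}. \tag{17}$$

Let $\widetilde F$ equal $F$ on $\mathcal I$ and $1$ elsewhere. Then $\mathbb ED\le\sum_{i=0}^{n-1}\mathbb E\widetilde F(b_i)$. There is a constant $C$, independent of $b_0$, such that $\widetilde F(b)\le F(b_0)+C|b-b_0|$ for all real $b$. In the regular case we can also arrange that

$$\widetilde F(b)\le F(b_0)+F'(b_0)(b-b_0)+C(b-b_0)^2\quad\text{for all real }b.$$

Since $\mathbb Eb_i=b_0$, (17) gives $\mathbb ED\le nF(b_0)+O(e_n)$, where $e_n=\sqrt n$ in general and $e_n=\log n$ in the regular case.

The function $F$ is convex and strictly decreasing, so $F(b_0)\le\Delta-c(b_0-L)$ for some $c>0$. Taking $b_0=L+\theta e_n/n$ with a large constant $\theta$ gives $\mathbb ED\le n\Delta$ for large $n$. The theorem now follows from (16). ∎

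### D. Special cases and dependent records

The next corollary relates (2) to the program of [1].

**Corollary 1.** At every interior $\Delta$ we have $L_\alpha\ge L_1$, and $L_\alpha\to L_1$ as $\alpha\downarrow1$. If either of $S$ and $Y$ is a function of the other, then $L_\alpha=L_1$ for every $\alpha$.

*Proof.* Rényi divergence of order $\alpha>1$ is at least relative entropy, so $A_{\alpha,n}\ge A_{1,n}=nL_1$. Dividing by $n$ and using (8) gives $L_\alpha\ge L_1$. Let $W$ be optimal for $L_1$. Theorem 1 gives $L_\alpha\le\mathbb E\ell_\alpha(U)$ under $W$, and the right side tends to $L_1$ as $\alpha\downarrow1$.

If $S=f(Y)$, put

$$V(u|y)=W(u|y)\left(\frac{p_U(u)}{p_{U|S}(u|f(y))}\right)^{1/\beta}$$

where $W>0$, and $V=0$ elsewhere. Then $N(V(u|\cdot))=p_U(u)$, so $V\in\mathcal V$. The score is $\log(p_{U|S}/p_U)$, with mean $L_1$. Hence $L_\alpha=L_1$.

If $Y$ is a function of $S$, then $N$ and $I(S;U)$ are the same as in the case $S=Y$, which was just covered. ∎

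Our two examples show that neither correction term in Theorem 2 can be dropped.

**Example 1 (continued).** Let $\rho=0$ and $\alpha>1$. Then $L=L_\alpha(\Delta)=\log2-h(\Delta)$. Every $\Delta\in(0,1/2)$ is regular, with $\lambda=\log((1-\Delta)/\Delta)$. We use a sphere-covering argument, familiar from lossy compression [19]. The identity

$$\Pr(\mathrm{Bin}(n,\tfrac12)=k)=\Pr(\mathrm{Bin}(n,\Delta)=k)\,e^{-nL+\lambda(k-n\Delta)}$$

shows that a Hamming ball of radius $r$ has probability at most $Cn^{-1/2}e^{-nL+\lambda(r-n\Delta)}$.

Suppose that $I_\alpha\le t$. Apply Hölder's inequality to the ball around each output and sum over outputs. For every real $x$, this gives

$$\Pr\big(\lambda(D-n\Delta)\le x\big)\le e^{(x-x_0)/\beta},\qquad x_0=nL+\tfrac12\log n-t-\log C.$$

It follows that $\lambda(\mathbb ED-n\Delta)\ge x_0-\beta$. Hence

$$A_{\alpha,n}(\Delta)\ge nL_\alpha(\Delta)+\tfrac12\log n-O(1).$$

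**Example 2 (continued).** At distortion $\Delta\le3/8$, the probability that $U\ne S$ is at most $\min(2\Delta,\Delta+1/8)$. Flipping the records of weight $1/2$ first, independently of $S$, attains this bound and meets Fano's inequality with equality. By Corollary 1, at interior levels,

$$L_\alpha(\Delta)=\log2-h\big(\min(2\Delta,\Delta+\tfrac18)\big).$$

At $\Delta=1/8$ we have $\lambda_1=2\log3$ and $\lambda_2=\log3$. The score is $\log\frac12$ with probability $1/4$ and $\log\frac32$ otherwise, so $\sigma=\frac{\sqrt3}{4}\log3$. Equation (7) gives $\kappa\approx0.13$ for every $\alpha>1$.

For dependent records, the program can be applied to short blocks.

**Corollary 2.** Let the records form a stationary Markov chain on the support of $p=p_{S,Y}$, with transition probabilities satisfying $\gamma^{-1}\le P(z'|z)/p(z')\le\gamma$. Let $L_\alpha^{(k)}$ be the value of (2) for a block of $k$ records, with distortion averaged over the block. For $\alpha>1$ and $\Delta>\Delta_{\min}$, the ratios $A_{\alpha,n}(\Delta)/n$ and $M_{\alpha,n}(\Delta)/n$ have a common limit. For every $k$, this limit is within $4\beta(\log\gamma)/k$ of $L_\alpha^{(k)}(\Delta)/k$.

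*Proof.* Split the records into $r=\lfloor n/k\rfloor$ blocks and a remainder. Making these pieces independent changes every joint probability by a factor in $[\gamma^{-r},\gamma^r]$. It therefore changes $N$ by a factor in $[\gamma^{-3r},\gamma^{3r}]$.

For the lower bound we may assume $L_\alpha^{(k)}(\Delta)>0$. Repeat the proof of (6) with the $r$ blocks as records, using the dominated function $1$ on the remainder. The right side gains a factor of at most $\gamma^{4r}$. The block distortions have total mean at most $(r+1)\Delta$, so

$$A_{\alpha,n}(\Delta)\ge r\big(L_\alpha^{(k)}(\Delta)-4\beta\log\gamma\big)-O(1)$$

for fixed $k$.

For the upper bound, fix $\Delta'\in(\Delta_{\min},\Delta)$. Use an optimal pair at $\Delta'$ on each block and a constant output on the remainder. Multiplying the product matrix $V$ by $\gamma^{-3r}$ gives a pair for the true prior. By the ergodic theorem, its score divided by $r$ tends in probability to $L_\alpha^{(k)}(\Delta')+3\beta\log\gamma$.

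Apply Lemma 3 to this pair and a constant mapping, with $t/r$ slightly above that limit and $\eta=1/n$. The distortion is $\Delta'+o(1)$. Letting $\Delta'\uparrow\Delta$ gives

$$\limsup_n M_{\alpha,n}(\Delta)/n\le\big(L_\alpha^{(k)}(\Delta)+3\beta\log\gamma\big)/k .$$

Both bounds hold for every $k$, so the common limit exists. ∎

## V. Comparison of Privacy Metrics

We return to i.i.d. records and consider the strongest metric of [1], together with a still stronger one.

**Definition 4.** A mapping has *$\epsilon$-information privacy* [1] if

$$e^{-\epsilon}\le\frac{p(s^n|u^n)}{p(s^n)}\le e^\epsilon$$

for all $s^n$ and all outputs of positive probability. It has *$\epsilon$-local differential privacy for $S^n$* if $p(u^n|s^n)\le e^\epsilon p(u^n|\tilde s^n)$ for all $u^n$, $s^n$ and $\tilde s^n$, whether or not the two secrets are neighbors.

Let $\epsilon_n^{\rm IP}(\Delta)$ and $\epsilon_n^{\rm LDP}(\Delta)$ be the infima of these levels over mappings with distortion $\Delta$. The argument of [1, Thm. 3] gives $\epsilon_n^{\rm LDP}\le2\epsilon_n^{\rm IP}$. The next theorem determines both quantities, and shows that the factor $2$ disappears asymptotically at the optimum.

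**Theorem 4.** For every interior $\Delta$, both $\epsilon_n^{\rm IP}(\Delta)$ and $\epsilon_n^{\rm LDP}(\Delta)$ equal

$$nL_\infty(\Delta)+\kappa\sqrt n+o(\sqrt n),$$

with $\kappa$ given by (7) for $\alpha=\infty$. For regular $\Delta$, both lie between $nL_\infty(\Delta)$ and $nL_\infty(\Delta)+O(\log n)$.

*Proof.* Bayes' rule gives $M_{\infty,n}\le\epsilon_n^{\rm IP}\le\epsilon_n^{\rm LDP}$. By the last assertion of Lemma 3, the mapping in Theorem 2 has local differential privacy at the level on the right side of (11). So the lower and upper bounds of Theorem 2 apply to both quantities. ∎

**Remark 1.** The likelihood ratio bound depends only on the mapping and the channel from $S^n$ to $Y^n$. The mapping therefore keeps its information privacy guarantee under every prior on $S^n$, however correlated, as long as that channel is unchanged. The distortion guarantee still refers to the prior used in the design.

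By Corollary 1, information privacy has the same rate as average information leakage when Alice observes the secret. When she does not, the two rates can be far apart.

**Example 1 (concluded).** Let $0<\rho<1/2$, $0<\Delta<1/2$ and $\alpha=\infty$. By convexity and symmetry, we may take $W$ to flip $Y$ with probability $\Delta$, and $V(u|y)$ to equal $v_0$ if $u=y$ and $v_1$ otherwise. The condition $V\in\mathcal V$ becomes

$$(1-\rho)v_0+\rho v_1\le\tfrac12,\qquad\rho v_0+(1-\rho)v_1\le\tfrac12 .$$

Under the first constraint alone, the minimizer is $v_0=\frac{1-\Delta}{2(1-\rho)}$, $v_1=\frac{\Delta}{2\rho}$. It satisfies the second constraint when $\Delta\le\rho$. When $\Delta\ge\rho$, a convex combination of the constraints gives $(1-\Delta)v_0+\Delta v_1\le1/2$, and Jensen's inequality shows that $v_0=v_1=1/2$ is optimal. Therefore

$$
L_\infty(\Delta)=
\begin{cases}
\log2+(1-\Delta)\log(1-\rho)+\Delta\log\rho,&\Delta\le\rho,\\
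\log2-h(\Delta),&\Delta\ge\rho.
\end{cases}
$$

For $\Delta\ge\rho$ this is the same rate as when $S=Y$. In that range, the noise between the secret and the data does not lower the rate at all.

By contrast, the same symmetry gives $L_1(\Delta)=\log2-h(\rho+\Delta-2\rho\Delta)$. As $\Delta\uparrow1/2$, the ratio $L_\infty/L_1$ tends to $(1-2\rho)^{-2}$, which is unbounded as $\rho\uparrow1/2$.

Finally, a single-record mapping with expected distortion $\Delta_i$ has

$$I_\infty=\log\big(1+(1-2\rho)|1-2\Delta_i|\big)\ge(1-2\Delta_i)\log(2-2\rho).$$

Since $I_\infty$ adds over products, every product mapping with distortion $\Delta$ leaks at least $n(1-2\Delta)\log(2-2\rho)$. The ratio of this bound to $nL_\infty(\Delta)$ tends to infinity as $\Delta\uparrow1/2$.

## VI. Conclusions

We have shown that convex programs on one record solve the design problem of [1] for $n$ independent records under maximum information leakage, Rényi leakage and information privacy. The error is logarithmic at all but finitely many distortion levels. For orders above one, a $\sqrt n$ term arises only at a corner of the tradeoff curve, and its coefficient is a Gaussian expectile. We have not determined the exact coefficient of $\log n$, nor the exact second-order term for order one at the exceptional levels.

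## References

[1] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. 50th Allerton Conf. on Communication, Control, and Computing*, 2012.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013.

[4] K. Kalantari, O. Kosut, and L. Sankar, "Information-theoretic privacy with general distortion constraints," arXiv:1708.05468.

[5] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1807.07878.

[6] J. Liao, O. Kosut, L. Sankar, and F. du Pin Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," arXiv:1809.09231.

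[7] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Optimal maximal leakage-distortion tradeoff," arXiv:2105.01033.

[8] B. Jiang, M. Seif, R. Tandon, and M. Li, "Context-aware local information privacy," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

[9] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[10] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] K. Fang, H. Fawzi, and O. Fawzi, "Generalized quantum asymptotic equipartition," arXiv:2411.04035.

[12] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, 1998.

[13] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 14, 1969.

[14] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," arXiv:2205.04935.

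[15] N. Ding, M. A. Zarrabian, and P. Sadeghi, "$\alpha$-leakage by Rényi divergence and Sibson mutual information," arXiv:2405.00423.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, 1987.

[19] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.
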